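\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\pf}{\medbreak\noindent{\bf Proof:}\enspace}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\T}{{\rm T}}
\newcommand{\R}{{\bf R}}
\newcommand{\C}{{\bf C}}
\newcommand{\one}{{\bf 1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{On common quadratic Lyapunov functions for three or more matrices with rank one differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two real stable matrices $A$ and $B$ with a rank one difference have a common quadratic Lyapunov function exactly when $AB+\omega^2I$ is nonsingular for all real $\omega$. King and Nathanson derived this test of Shorten and Narendra by showing that the dual equation, when solvable, has a solution of rank one. We determine how far both results extend to $m\ge3$ real stable matrices of the form $A+{\bf g}{\bf h}_k^\T$. Rank one must be replaced by rank $m-1$, which always suffices and is needed on an open set of tuples of companion matrices of size $m(m-1)$. An exact test that asks for the nonsingularity of a set of linear block pencils in the $m$ matrices, with the same set serving in every dimension, needs $m(m-1)/2+1$ real parameters, and this many are enough. For three matrices the number is four, so no finite or countable list of one-parameter tests of this kind is exact.
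\end{abstract}

\bigskip
\noindent{\bf Key words:} quadratic Lyapunov function; companion matrix; moment problem; factor width; matrix pencil.

\bigskip
\noindent{\bf AMS Subject Classification:} 15A22, 15B48, 93D30

\section{Introduction and statement of results}

This paper determines how far the Shorten-Narendra test \cite{SN}, and the theorem on rank one solutions from which King and Nathanson \cite{KN} derived it, can be extended from two matrices to three or more. A real square matrix is {\it stable} if all its eigenvalues have negative real part. Stable $n\times n$ matrices $A_1,\dots,A_m$ have a {\it common quadratic Lyapunov function} (CQLF) if some positive definite $P$ satisfies $PA_k+A_k^\T P<0$ for every $k$. Such a $P$ guarantees stability under arbitrary switching among the systems $\dot{\bf x}=A_k{\bf x}$. A separation argument gives the following standard alternative \cite{KP,SWMWK}.

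\begin{prop}\label{dual}
Stable matrices $A_1,\dots,A_m$ have no CQLF if and only if there are positive semidefinite matrices $X_1,\dots,X_m$, not all zero, with
\begin{equation}\label{cert}
\sum_{k=1}^m\,(A_kX_k+X_kA_k^\T)=0 .
\end{equation}
\end{prop}

We call such a solution a {\it certificate}. For two matrices the situation is described by the next theorem.

\begin{thm}\label{known}{\rm [Shorten and Narendra; King and Nathanson]}
Let $A$ and $B$ be stable, with $\rk(A-B)=1$. The following are equivalent: there is no CQLF; $AB$ has a real negative eigenvalue; there is a certificate consisting of two matrices of rank one.
\end{thm}

Another proof was given by Laffey and \v Smigoc \cite{LS2}. Singularity conditions for pairs without the rank assumption were studied in \cite{KS,LS1}. For more than two matrices, the closest earlier work is that of Kamenetskiy \cite{Kam}, who obtained necessary and sufficient frequency-domain conditions for families linked by rank one differences. These conditions contain auxiliary constants that have to be searched for. They leave open whether something as simple as Theorem \ref{known} is true, and we know of no earlier lower bound on this question.

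By a {\it rank one family} we mean a list of stable matrices
\[
A_k=A+{\bf g}{\bf h}_k^\T,\qquad k=1,\dots,m,
\]
not necessarily distinct, where ${\bf g}\neq0$. Stable companion matrices are the basic example. Every list of stable matrices whose pairwise differences have rank at most one is a rank one family or the transpose of one (see section 2). Throughout the paper $m\ge2$ and
\[
N=\frac{m(m-1)}2 .
\]

Let $p_k(s)=\det(sI-A_k)$, and define
\begin{equation}\label{defz}
{\bf z}(\omega)=\frac{\big(p_1(i\omega),\dots,p_m(i\omega)\big)^\T}{p_1(i\omega)},\qquad
G(\omega)=\re\,{\bf z}(\omega){\bf z}(\omega)^* .
\end{equation}
These functions are continuous on $[0,\infty]$, and ${\bf z}(\infty)=\one$, the vector of ones. Let ${\cal K}_k$ be the cone of real positive semidefinite $m\times m$ matrices whose $k$th row is zero, and let ${\cal K}={\cal K}_1+\dots+{\cal K}_m$. Our first result is the part of Theorem \ref{known} that survives. Its bounds do not depend on $n$.

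\begin{thm}\label{upper}
For a rank one family the following are equivalent:
\begin{itemize}
\item[\rm(i)] there is no CQLF;
\item[\rm(ii)] there is a certificate with $\rk X_k\le m-1$ for every $k$;
\item[\rm(iii)] there are $\omega_1,\dots,\omega_N\in[0,\infty]$ and $\mu_1,\dots,\mu_N\ge0$, with $\sum_j\mu_j>0$, such that $\Gamma=\sum_j\mu_jG(\omega_j)$ belongs to ${\cal K}$.
\end{itemize}
\end{thm}

For $m=2$, (ii) is the theorem of King and Nathanson, and (iii) says that $\re\,(p_2/p_1)$ vanishes somewhere on the imaginary axis. Without the bound on the number of frequencies, (iii) is essentially the convex dual of a frequency-domain condition of the kind mentioned above. What is new is the count. The cone ${\cal K}$ consists of the matrices of factor width at most $m-1$ \cite{BCPT}. It also describes the Gram matrices of antidistinguishable quantum states \cite{CFS,JRS}.

For $m=3$ the condition has a geometric form. Define angles in $[0,\pi/2]$ by $\cos\theta_{kl}=|\Gamma_{kl}|/(\Gamma_{kk}\Gamma_{ll})^{1/2}$. By \cite{BCPT}, $\Gamma\in{\cal K}$ exactly when $\Gamma$ stays positive semidefinite after each off-diagonal entry is replaced by minus its modulus. When the diagonal is scaled to $1$, the determinant of that matrix is
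\[
(\sin\theta_{12}\sin\theta_{13})^2-(\cos\theta_{23}+\cos\theta_{12}\cos\theta_{13})^2 .
\]
Hence a rank one family of three matrices has a CQLF if and only if
\[
\theta_{12}+\theta_{13}+\theta_{23}<\pi
\]
for every choice of three frequencies and weights.

The next theorem shows that neither count in Theorem \ref{upper} can be lowered. In particular, rank one certificates do not suffice for three $6\times6$ companion matrices.

\begin{thm}\label{sharp}
Let $m\ge3$ and $n=m(m-1)$. Among the $m$-tuples of stable $n\times n$ companion matrices there is a nonempty open set on which:
\begin{itemize}
\item[\rm(a)] there is no CQLF, although any $m-1$ of the matrices have one;
\item[\rm(b)] every certificate has $X_1+\dots+X_m$ nonsingular, and so $\sum_k\rk X_k\ge m(m-1)$;
\item[\rm(c)] condition {\rm(iii)} cannot be met with fewer than $N$ frequencies.
\end{itemize}
\end{thm}

Theorem \ref{sharp} rules out the method of \cite{KN}, but it does not rule out an eigenvalue test found in some other way. Our main result concerns such tests. A {\it pencil of size $d$} is a list $L=(L_0,\dots,L_m)$ of real $d\times d$ matrices. Its value at a family ${\cal A}=(A_1,\dots,A_m)$ is the block matrix
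\[
L({\cal A})=L_0\otimes I+L_1\otimes A_1+\dots+L_m\otimes A_m .
\]
The pencil is {\it sound} if $L({\cal A})$ is nonsingular for every rank one family that has a CQLF, in every dimension $n$. A {\it singularity criterion} is a set ${\cal L}$ of sound pencils such that every rank one family without a CQLF makes some member of ${\cal L}$ singular. The {\it number of parameters} of a set of pencils is its Hausdorff dimension (the supremum over $d$, if several sizes occur). A finite or countable union of smooth $q$-parameter families therefore has at most $q$ parameters.

The Shorten-Narendra test is a singularity criterion of size two with one parameter, because
\[
\det\begin{pmatrix}A&-\omega I\\ \omega I&B\end{pmatrix}=\det(AB+\omega^2I).
\]
More generally, the singularity of any expression built from the $A_k$ and real scalars by sums, products and inverses can be rewritten as the singularity of a pencil, with no new parameters (see section 5). The definition does not cover tests that vary with $n$, or that use transposes of the $A_k$ or Kronecker products of one $A_k$ with another.

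\begin{thm}\label{main}
Let $m\ge3$.
\begin{itemize}
\item[\rm(a)] Let ${\cal L}$ be a set of sound pencils. Suppose that ${\cal L}$ has fewer than $N+1$ parameters, or that all its members have size less than $m(m-1)$. Then there are $m$ stable companion matrices of size $m(m-1)$ which have no CQLF, and at which every member of ${\cal L}$ is nonsingular.
\item[\rm(b)] There is a singularity criterion with $N+1$ parameters. There is also a singularity criterion whose pencils have size $m(m-1)$.
\end{itemize}
\end{thm}

Thus the single parameter that suffices for two matrices must be replaced by $4,7,11,\dots$ parameters for $3,4,5,\dots$ matrices. The statement that an expression $f({\cal A})$ has no real negative eigenvalue involves only the one-parameter family $f({\cal A})+\lambda I$. So for $m\ge3$ there is no finite or countable list of expressions, independent of $n$ and defined on all rank one families, such that a CQLF exists exactly when none of them has a real negative eigenvalue. The two criteria in (b) are different, and we do not claim that one criterion attains both bounds.

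Section 2 reduces Theorem \ref{upper} to companion matrices, and section 3 proves it. Section 4 constructs the examples and proves Theorem \ref{sharp}. In section 5 we show that a sound pencil detects only finitely many of these examples, and deduce Theorem \ref{main}. Two lemmas are proved in Appendices A and B.

\section{Passing to companion form}

The reduction in \cite[section 2]{KN} works for any number of matrices. For a rank one family, the span $V$ of ${\bf g},A_1{\bf g},A_1^2{\bf g},\dots$ is invariant under every $A_k$, and all the $A_k$ induce the same stable map $D$ on $\R^n/V$. If $(X_k)$ is a certificate and $Y$ is the image of $\sum_kX_k$ on the quotient, then $DY+YD^\T=0$, so $Y=0$. Each $X_k$ therefore has its range in $V$. Restriction to $V$ thus preserves the certificates and their ranks. It divides every $p_k$ by $\det(sI-D)$, so it also preserves ${\bf z}(\omega)$.

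When $V=\R^n$ there is a basis in which $A_1$ is a companion matrix and ${\bf g}$ is the last basis vector. In this basis, with new vectors ${\bf h}_k$,
\begin{equation}\label{comp}
A_k=S+{\bf g}{\bf h}_k^\T,\qquad p_k(s)=s^n-{\bf h}_k^\T(1,s,\dots,s^{n-1})^\T,
\end{equation}
where $S$ has ones on the superdiagonal and zeros elsewhere. It is enough to prove Theorem \ref{upper} in this case.

We also need a link between certificates and pencils. The argument is the one used by Rantzer \cite{Ran}; see \cite{LS1} for related tensor conditions.

\begin{lemma}\label{cayley}
Let $A_1,\dots,A_m$ be stable, and let ${\mathbb A}$ be block diagonal with each $A_k$ repeated $r$ times. There is a certificate with all ranks at most $r$ if and only if
\begin{equation}\label{cay}
I+{\mathbb A}-(O\otimes I)(I-{\mathbb A})
\end{equation}
is singular for some real orthogonal $mr\times mr$ matrix $O$.
\end{lemma}

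\pf
Write each $X_k$ as a sum of $r$ terms ${\bf x}_l{\bf x}_l^\T$, and put ${\bf y}_l=A_k{\bf x}_l$ for these terms. Then (\ref{cert}) becomes
\[
\sum_l({\bf x}_l+{\bf y}_l)({\bf x}_l+{\bf y}_l)^\T=\sum_l({\bf x}_l-{\bf y}_l)({\bf x}_l-{\bf y}_l)^\T .
\]
This holds exactly when ${\bf x}_l+{\bf y}_l=\sum_{l'}O_{ll'}({\bf x}_{l'}-{\bf y}_{l'})$ for some orthogonal $O$. That equation says that the stacked vector $({\bf x}_l)$ is in the kernel of (\ref{cay}).
\qed

Finally, suppose only that the pairwise differences have rank at most one, and write the nonzero differences $A_k-A_1$ as ${\bf x}_k{\bf y}_k^\T$. For any two of them, either the ${\bf x}$'s or the ${\bf y}$'s are parallel. It follows that all the ${\bf x}$'s are parallel or all the ${\bf y}$'s are, so $(A_k)$ or $(A_k^\T)$ is a rank one family. Now (\ref{cay}) is singular exactly when $(I+{\mathbb A})(I-{\mathbb A})^{-1}-O\otimes I$ is, and transposing this matrix replaces $A_k$ by $A_k^\T$ and $O$ by $O^\T$. Hence Theorem \ref{upper} holds for transposed families too.

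\section{Proof of Theorem \ref{upper}}

\subsection{Solving the dual equation with Hankel matrices}

Assume the form (\ref{comp}). A {\it frequency solution} consists of distinct $\omega_1,\dots,\omega_\ell\in[0,\infty]$ with $\ell\ge1$, positive weights $\mu_j$, and matrices $\Gamma_k\in{\cal K}_k$, such that
\begin{equation}\label{freq}
\sum_{j=1}^\ell\mu_jG(\omega_j)=\sum_{k=1}^m\Gamma_k .
\end{equation}
We write $\Gamma$ for this matrix, and put $\rho=\rk\Gamma$ and $r_k=\rk\Gamma_k$. Note that $r_k\le m-1$ and $\sum_kr_k\ge\rho$. Define
\[
{\bf u}(\omega)=\frac{(1,i\omega,\dots,(i\omega)^n)^\T}{p_1(i\omega)},\qquad {\bf u}(\infty)=(0,\dots,0,1)^\T,
\]
and let $Z(\omega)$ be the leading $n\times n$ block of $\re\,{\bf u}(\omega){\bf u}(\omega)^*$. It has rank at most two.

\begin{lemma}\label{corr}
Every certificate gives a frequency solution such that
\begin{equation}\label{sumX}
\sum_kX_k=\sum_j\mu_jZ(\omega_j),
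\end{equation}
and such that $\Gamma_k=0$ whenever $X_k=0$. Conversely, every frequency solution gives a certificate satisfying {\rm(\ref{sumX})}. This certificate can be chosen with all ranks at most $m-1$ if
\begin{equation}\label{budget}
2\ell-\rho+\sum_kr_k\le m(m-1).
\end{equation}
\end{lemma}

\pf
We follow \cite{KN} in using the moment problem, but work in $\R^{n+1}$, with coordinates numbered $0,\dots,n$. Let ${\bf c}_k=(-{\bf h}_k^\T,1)^\T$ be the coefficient vector of $p_k$, and let $M$ have columns ${\bf c}_1,\dots,{\bf c}_m$. Then $M^\T{\bf u}(\omega)={\bf z}(\omega)$.

The map ${\bf x}\mapsto({\bf x},{\bf h}_k^\T{\bf x})$ is a bijection from $\R^n$ to ${\bf c}_k^\perp$. The first $n$ coordinates of the image form ${\bf x}$, and the last $n$ form $A_k{\bf x}$. So matrices $X_k\ge0$ correspond bijectively to matrices $W_k\ge0$ of size $n+1$ with $W_k{\bf c}_k=0$. Here $X_k$ is the leading block of $W_k$ and has the same rank. In terms of $W=\sum_kW_k$, equation (\ref{cert}) reads
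\begin{equation}\label{hank}
W_{a+1,b}+W_{a,b+1}=0,\qquad 0\le a,b<n .
\end{equation}

Given a certificate, put $H_{ab}=i^{\,b-a}W_{ab}$. The matrix $H$ is Hermitian and positive semidefinite. By (\ref{hank}) it is a Hankel matrix, so it is symmetric and hence real. Every real positive semidefinite Hankel matrix is a finite non-negative combination of matrices $(\omega^{a+b})$ with $\omega\in\R$, and of the matrix whose only nonzero entry is a $1$ in position $(n,n)$ \cite{AK}. Returning to $W$ and taking real parts, which are even in $\omega$, we obtain
\begin{equation}\label{atoms}
W=\sum_{j=1}^\ell\mu_j\re\,{\bf u}(\omega_j){\bf u}(\omega_j)^*
\end{equation}
with $\mu_j>0$ and distinct $\omega_j\in[0,\infty]$. The matrices $\Gamma_k=M^\T W_kM$ now give the required frequency solution.

Conversely, given a frequency solution, define $W$ by (\ref{atoms}). Then $W\ne0$ satisfies (\ref{hank}), and $M^\T WM=\Gamma$. Let $R=WM\Gamma^+$, where $\Gamma^+$ is the Moore-Penrose inverse. Since $\ker\Gamma\subset\ker\Gamma_k$,
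\[
R\Gamma_kR^\T{\bf c}_k=R\Gamma_k\Gamma^+\Gamma{\bf e}_k=R\Gamma_k{\bf e}_k=0,
\]
where ${\bf e}_k$ is the $k$th coordinate vector. The remainder is
\[
W_0=W-\sum_kR\Gamma_kR^\T=W^{1/2}(I-\Pi)W^{1/2},
\]
where $\Pi$ is the orthogonal projection onto the range of $W^{1/2}M$. Therefore $W_0\ge0$, $W_0M=0$ and $\rk W_0=\rk W-\rho\le2\ell-\rho$.

Split $W_0$ into $\rk W_0$ positive semidefinite matrices of rank one. Each of them annihilates every ${\bf c}_k$, so it may be added to any one of the matrices $R\Gamma_kR^\T$. This produces $W_1,\dots,W_m$ with sum $W$, and hence a certificate. If (\ref{budget}) holds, the pieces can be distributed so that the $k$th matrix receives at most $m-1-r_k$ of them.
\qed

\subsection{Counting frequencies and ranks}

By Proposition \ref{dual} and Lemma \ref{corr}, each of (ii) and (iii) implies (i), and (i) implies that a frequency solution exists. It remains to find one satisfying (\ref{budget}). That gives (ii), and it gives (iii) as well, since (\ref{budget}) implies $\ell\le N$.

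Take a frequency solution that minimizes $\ell+\sum_kr_k$. We count dimensions as in Pataki's rank bound \cite{Pat}. Keeping the frequencies fixed, consider all solutions $(\mu_j',\Gamma_k')$ of the linear equation (\ref{freq}) in which $\mu'_j$ is real and $\Gamma_k'$ is symmetric with range inside that of $\Gamma_k$. All terms have their range inside that of $\Gamma$, so these solutions form a space of dimension at least
\[
\ell+\sum_k\frac{r_k(r_k+1)}2-\frac{\rho(\rho+1)}2 .
\]
If the dimension exceeded one, the space would contain a nonzero element with $\sum_j\mu'_j=0$. Add increasing multiples of it to the given solution. The non-negative solutions of fixed total weight form a bounded set, so at some first moment a weight vanishes or a rank drops. This contradicts minimality. Hence
\begin{equation}\label{count}
2\ell-\rho+\sum_kr_k\le\rho^2+2-\sum_kr_k^2 .
\end{equation}

If $\rho\le m-1$, the right side is at most $\rho^2-\rho+2\le(m-1)(m-2)+2\le m(m-1)$. If $\rho=m$ and some $r_k\ge2$, then $\sum_kr_k^2\ge m+2$, and again (\ref{budget}) follows.

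In the remaining case $\Gamma_k={\bf y}_k{\bf y}_k^\T$, where the ${\bf y}_k$ are the columns of an invertible matrix $Y$. As $\omega$ runs over $[0,\infty]$, the entries above the diagonal of $Y^{-1}G(\omega)Y^{-\T}$ trace a compact connected set in $\R^N$. Its convex hull contains the origin, because $Y^{-1}\Gamma Y^{-\T}=I$. By Fenchel's theorem \cite{Fen}, every point in the convex hull of a compact connected subset of $\R^N$ is a convex combination of at most $N$ points of the subset. So some convex combination of at most $N$ matrices $G(\omega)$ equals $YDY^\T$ with $D$ diagonal, and necessarily $D\ge0$. Taking $\Gamma_k=D_{kk}{\bf y}_k{\bf y}_k^\T$ gives a frequency solution with $\ell\le N$ and $\sum_kr_k=\rho$. It satisfies (\ref{budget}), and Theorem \ref{upper} is proved.

\section{Proof of Theorem \ref{sharp}}

\subsection{A supporting hyperplane of ${\cal K}$}

From now on $m\ge3$. Put
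\[
C=\one\one^\T-I,\qquad Q=C^{-1}=\frac{\one\one^\T}{m-1}-I .
\]
If ${\bf y}\in\R^m$ has $y_k=0$, the Cauchy-Schwarz inequality gives ${\bf y}^\T Q{\bf y}\le0$, with equality only for multiples of $C{\bf e}_k=\one-{\bf e}_k$. So $\Tr Q\Gamma_k\le0$ for $\Gamma_k\in{\cal K}_k$. Pairing (\ref{freq}) with $Q$ now gives the following observation.

\begin{lemma}\label{support}
Suppose that ${\bf z}(\omega)^*Q{\bf z}(\omega)\ge0$ on $[0,\infty]$. Then in every solution of {\rm(\ref{freq})} with $\mu_j>0$ and $\Gamma_k\in{\cal K}_k$, each $\omega_j$ is a zero of this function, and each $\Gamma_k$ is a multiple of $C{\bf e}_k{\bf e}_k^\T C$.
\end{lemma}

For ${\bf w}\in\C^m$ let $T({\bf w})=(\re\,w_a\bar w_b)_{a<b}\in\R^N$. If ${\bf w}^*C{\bf w}=0$, then $T({\bf w})$ lies in the hyperplane ${\cal H}$ of vectors with coordinate sum zero. We will use vectors from the sphere
\[
{\cal S}=\{{\bf v}\in\R^m:\ \one^\T{\bf v}={\bf v}^\T{\bf v}=1\},
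\]
on which ${\bf v}^\T C{\bf v}=0$ and $C{\bf v}=\one-{\bf v}$.

\begin{lemma}\label{vectors}
There are rational maps ${\bf v}_1,\dots,{\bf v}_N:[0,1]\to{\cal S}$ such that
\begin{itemize}
\item[\rm(a)] no entry of any ${\bf v}_j(0)$ is zero;
\item[\rm(b)] for real $\mu_j$, the sum $\sum_j\mu_jT({\bf v}_j(0))$ vanishes if and only if all the $\mu_j$ are equal;
\item[\rm(c)] ${\bf v}_j(1)={\bf v}_1(0)$ for every $j$.
\end{itemize}
\end{lemma}

The proof is in Appendix A. The paths are needed only for the extra parameter in Theorem \ref{main}. They exist because ${\cal S}$ is connected, which is false for $m=2$.

\subsection{The examples}

Let $\nu=(\nu_1,\dots,\nu_N)$ with $\nu_j\in[j,j+\frac12]$, let $\tau\in[0,1]$ and $\epsilon>0$, and write ${\bf v}_j={\bf v}_j(\tau)$. Define a vector ${\bf p}=(p_1,\dots,p_m)^\T$ of real monic polynomials of degree $2N=m(m-1)$ by
\begin{equation}\label{example}
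{\bf p}(s)=\Theta_1(s)\cdots\Theta_N(s)\one,\qquad
\Theta_j(s)=(s^2+\nu_j^2)I+\epsilon s\,C{\bf v}_j{\bf v}_j^\T .
\end{equation}
Up to scalars, the $\Theta_j$ are elementary factors of the kind used in the theory of $J$-contractive functions \cite{Pot}. Let ${\cal A}(\nu,\tau)$ be the list of companion matrices of $p_1,\dots,p_m$.

\begin{lemma}\label{family}
There are $\epsilon>0$ and $\tau_0\in(0,1)$ such that the following hold for every $\nu$ as above.
\begin{itemize}
\item[\rm(a)] The matrices ${\cal A}(\nu,1)$ are stable and have a CQLF.
\item[\rm(b)] For $0\le\tau\le\tau_0$, the matrices ${\cal A}(\nu,\tau)$ are stable and have no CQLF. Every frequency solution has exactly the frequencies $\nu_1,\dots,\nu_N$, and has $\Gamma_k\neq0$ for all $k$.
\end{itemize}
\end{lemma}

\pf
Let $q(s)=\prod_j(s^2+\nu_j^2)$. From $QC=I$ and ${\bf v}_j^\T C{\bf v}_j=0$ we get $\Theta_j(i\omega)^*Q\,\Theta_j(i\omega)=(\nu_j^2-\omega^2)^2Q$. Therefore
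\begin{equation}\label{ident}
{\bf p}(i\omega)^*Q\,{\bf p}(i\omega)=\frac m{m-1}\,q(i\omega)^2 .
\end{equation}
Evaluating (\ref{example}) at $i\nu_j$ gives
\begin{equation}\label{value}
{\bf p}(i\nu_j)=\frac\epsilon2\,q'(i\nu_j)\,C{\bf w}_j,\qquad{\bf w}_j={\bf v}_j+O(\epsilon)\in\C^m .
\end{equation}
Here and below the error terms are uniform in $\nu$ and $\tau$. By (\ref{ident}), ${\bf w}_j^*C{\bf w}_j=0$, so $T({\bf w}_j)\in{\cal H}$.

At $\epsilon=0$ every $p_k$ equals $q$, whose roots $\pm i\nu_j$ are simple. By (\ref{value}), the roots of $p_k$ are
\begin{equation}\label{roots}
\pm i\nu_j-\frac\epsilon2\big(1-({\bf v}_j)_k\big)+O(\epsilon^2).
\end{equation}
The unit vectors ${\bf v}_j(0)$ and ${\bf v}_j(1)$ have no zero entry, so all their entries are less than $1$. This proves stability for $\tau\in[0,\tau_0]\cup\{1\}$ when $\tau_0$ and $\epsilon$ are small.

By (\ref{ident}), ${\bf z}^*Q{\bf z}$ is non-negative on $[0,\infty]$ and vanishes only at the $\nu_j$. Moreover ${\bf z}(\nu_j)$ is a nonzero multiple of $C{\bf w}_j$. By Lemma \ref{support}, after a positive rescaling of the weights, the frequency solutions correspond to the nonzero vectors $\mu\ge0$ for which $D=\sum_j\mu_j\re\,{\bf w}_j{\bf w}_j^*$ is diagonal, that is,
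\begin{equation}\label{rel}
\sum_{j=1}^N\mu_jT({\bf w}_j)=0 .
\end{equation}
The corresponding matrices are $\Gamma_k=D_{kk}\,C{\bf e}_k{\bf e}_k^\T C$.

For $\tau=1$ and small $\epsilon$, all the $T({\bf w}_j)$ are close to the same nonzero vector. So (\ref{rel}) has no such solution, which proves (a).

By Lemma \ref{vectors}(b), the $N$ vectors $T({\bf v}_j(0))$ span the $(N-1)$-dimensional space ${\cal H}$, and their only linear relation, up to scale, has all coefficients positive. Both properties persist under small perturbations within ${\cal H}$. So for small $\tau_0$ and $\epsilon$, the solutions of (\ref{rel}) are the multiples of one strictly positive vector. No entry of ${\bf w}_j$ is zero, so every $D_{kk}$ is positive. This proves (b).
\qed

For $m=3$, the vectors $\one-{\bf v}_j(0)$ of Appendix A are the three permutations of $\frac13(4,1,1)^\T$. By (\ref{roots}), each system then has three lightly damped modes, and to first order each damps a different mode four times as strongly as the other two.

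\subsection{Completion of the proof}

Fix $\epsilon$ and $\tau_0$ as in Lemma \ref{family}, and let
\[
{\cal B}=\prod_{j=1}^N\,[j,j+\tfrac12]\times[0,\tau_0]\subset\R^{N+1}.
\]
Take $(\nu,\tau)\in{\cal B}$ and ${\cal A}={\cal A}(\nu,\tau)$. By Lemmas \ref{corr} and \ref{family}, every certificate has all $X_k\ne0$, so any $m-1$ of the matrices have a CQLF. Also $\sum_kX_k=\sum_j\mu_jZ(\nu_j)$ with all $\mu_j>0$. This matrix is positive definite, because the Vandermonde matrix of the $n=2N$ points $\pm i\nu_j$ is invertible.

In some neighborhood of ${\cal A}$ the matrices are still stable, any $m-1$ of them have a CQLF, and no certificate has a singular sum. For the last point, normalize $\Tr\sum_kX_k=1$ and use compactness.

It remains to find an open part of this neighborhood with no CQLF. Let $(X_k)$ be a certificate for ${\cal A}$, and put $A_k'=A_k+\eta I$ with $\eta>0$. Then
\begin{equation}\label{strict}
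\sum_k(A_k'X_k+X_kA_k'^{\,\T})=2\eta\sum_kX_k>0 .
\end{equation}
Positive definiteness of the left side excludes a CQLF, as one sees by pairing with $P$. It survives a simultaneous similarity and small perturbations. By section 2, the $A_k'$ are simultaneously similar to the companion matrices of the polynomials $p_k(s-\eta)$, and these tend to ${\cal A}$ as $\eta\to0$. This proves (a) and (b). Part (c) follows from (b) and (\ref{sumX}), since $\rk Z(\omega)\le2$.

\section{Proof of Theorem \ref{main}}

\subsection{The lower bounds}

For a pencil $L$ and a scalar $s$, write $L_*=L_1+\dots+L_m$ and $L(s)=L_0+sL_*$. If $L$ is sound then $L(s)$ is nonsingular for $s<0$, as we see by taking $n=1$ and every $A_k=s$. So $\det L(s)$ is a nonzero real polynomial, whose degree is at most the size of $L$. The main step is that a sound pencil can detect one of our examples only if this polynomial contains all its frequencies.

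\begin{lemma}\label{local}
Let $L$ be sound and let $(\nu,\tau)\in{\cal B}$. If $L({\cal A}(\nu,\tau))$ is singular, then $\det L(i\nu_j)=0$ for every $j$.
\end{lemma}

Lemma \ref{local} is proved in Appendix B. It gives $2N$ distinct roots $\pm i\nu_j$ of $\det L(s)$. So a sound pencil of size less than $m(m-1)$ is nonsingular at every example, which proves the assertion about size.

Next we claim that {\it a sound pencil is singular at only finitely many points of ${\cal B}$.} Lemma \ref{local} leaves finitely many possibilities for $\nu$. For each of them, $\det L({\cal A}(\nu,\tau))$ is a rational function of $\tau\in[0,1]$. It is nonzero at $\tau=1$, by soundness and Lemma \ref{family}(a). Hence it has finitely many zeros, and the claim follows.

For each size $d$, the set of triples $(L,\nu,\tau)$ with $(\nu,\tau)\in{\cal B}$ and $\det L({\cal A}(\nu,\tau))=0$ is semialgebraic. Apply $C^1$ cell decomposition \cite[Chapter 7]{vdD}, with the coordinates of $L$ first. It splits this set into finitely many cells. Each cell either has an infinite fiber over every $L$ in its projection, or is the graph of a $C^1$ map $L\mapsto(\nu,\tau)$ defined on a submanifold. By the claim, only cells of the second kind lie over a sound pencil.

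So the points of ${\cal B}$ at which some member of ${\cal L}$ is singular are covered by countably many locally Lipschitz images of subsets of ${\cal L}$. Such maps do not increase Hausdorff dimension. If ${\cal L}$ has fewer than $N+1$ parameters, these points cannot fill ${\cal B}$. This proves (a).

\subsection{The upper bounds}

The matrix (\ref{cay}) with $r=m-1$ is the value of a pencil of size $m(m-1)$. By Theorem \ref{upper} and Lemma \ref{cayley}, these pencils form a singularity criterion as $O$ varies.

For the number of parameters we use the standard passage from an expression $f$, built by sums, products and inverses, to a pencil. Compute $f({\cal A}){\bf x}$ step by step, and introduce an unknown for each intermediate vector. Each step becomes a linear equation whose coefficients are scalars or single matrices $A_k$. An inverse ${\bf y}=e({\cal A})^{-1}{\bf y}'$ is encoded by the equations for $e({\cal A}){\bf y}={\bf y}'$. Adding the equation $f({\cal A}){\bf x}=0$ gives a square system, and hence a pencil. Whenever the inverses in $f$ exist, the intermediate vectors are determined by ${\bf x}$, so the pencil is singular exactly when $f({\cal A})$ is. If the scalars in $f$ depend polynomially on parameters, then so does the pencil.

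Let $\Sigma\subset(\C^m)^N=\R^{2mN}$ be the set of lists $y=({\bf y}_1,\dots,{\bf y}_N)$ for which some convex combination of the matrices $\re\,(\one+{\bf y}_j)(\one+{\bf y}_j)^*$ lies in ${\cal K}$. This set is semialgebraic by the Tarski-Seidenberg theorem. It does not contain $0$, because $\one^\T Q\one>0$. By a theorem of Motzkin \cite{Mot}, every semialgebraic set is the projection of a real algebraic set in one more dimension. So there is a real polynomial $F$ such that
\[
y\in\Sigma\quad\Longleftrightarrow\quad F(y,\lambda)=0\ \mbox{ for some }\lambda\in\R .
\]

For $t\in[0,1]$ put $\omega=t/(1-t)\in[0,\infty]$, and define
\[
R_k(t)=(1-t)(A_k-A_1)\big(itI+(1-t)A_1\big)\big(t^2I+(1-t)^2A_1^2\big)^{-1}.
\]
The inverse exists because $A_1$ is stable. We have $R_k(1)=0$, and $R_k(t)=(A_1-A_k)(i\omega I-A_1)^{-1}$ for $t<1$. As this matrix has rank at most one,
\[
1+\Tr R_k(t)=\det(I+R_k(t))=z_k(\omega).
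\]

Given $t_1,\dots,t_N$ and $\lambda$, form $f({\cal A})$ by substituting the real and imaginary parts of the $R_k(t_j)$ for the coordinates of $y$ in $F(y,\lambda)$, with a fixed order of factors in each monomial. All the substituted matrices have their range in $\R{\bf g}$. In a basis beginning with ${\bf g}$, each is upper triangular, with its trace as the first diagonal entry and zeros on the rest of the diagonal. Hence
\[
\det f({\cal A})=F(y,\lambda)\,F(0,\lambda)^{n-1},\qquad{\bf y}_j={\bf z}(\omega_j)-\one .
\]
The second factor is never zero. So $f({\cal A})$ is singular for some $(t_1,\dots,t_N,\lambda)\in[0,1]^N\times\R$ if and only if condition (iii) of Theorem \ref{upper} holds. The corresponding pencils form a singularity criterion with at most $N+1$ parameters, and by (a) with exactly $N+1$. This proves (b).

\appendix

\section{Proof of Lemma \ref{vectors}}

Index the $N$ vectors by the pairs $\{a,b\}\subset\{1,\dots,m\}$, and set
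\[
{\bf v}_{ab}(0)=\beta\one+\gamma({\bf e}_a+{\bf e}_b),\qquad
\gamma=\sqrt{\frac{m-1}{2(m-2)}},\qquad\beta=\frac{1-2\gamma}m .
\]
The entries sum to $1$, and the squared length is $1/m+\gamma^2(2-4/m)=1$. So these vectors lie in ${\cal S}$. Since $\frac12<\gamma\le1$, we have $\beta<0$ and $\beta+\gamma=(1+(m-2)\gamma)/m>0$, which gives (a).

For real weights $\mu_{ab}$, let $\sigma$ be their sum and let $d_a=\sum_{b\ne a}\mu_{ab}$. The $\{a,b\}$ coordinate of $\sum_j\mu_jT({\bf v}_j(0))$ is
\begin{equation}\label{coord}
\beta^2\sigma+\beta\gamma(d_a+d_b)+\gamma^2\mu_{ab}.
\end{equation}
If the weights are equal then these coordinates are equal. Their sum is zero, so they all vanish.

Conversely, suppose they all vanish. Summing over $b\neq a$ gives
\[
\big((m-1)\beta^2+2\beta\gamma\big)\sigma+\gamma\big((m-2)\beta+\gamma\big)d_a=0 .
\]
Here $(m-2)\beta+\gamma=\big(m-2-(m-4)\gamma\big)/m>0$. So $d_a$ does not depend on $a$, and then (\ref{coord}) shows that the $\mu_{ab}$ are equal. This proves (b).

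Finally, number the pairs $1,\dots,N$ and put
\[
{\bf y}={\bf e}_1-(1-\tau){\bf v}_j(0)-\tau{\bf v}_1(0),\qquad
{\bf v}_j(\tau)={\bf e}_1-\frac{2y_1}{{\bf y}^\T{\bf y}}\,{\bf y}.
\]
We have $y_1>0$ for $\tau\in[0,1]$, so this is a rational map without poles there. It is the reflection of ${\bf e}_1$ in the hyperplane ${\bf y}^\perp$, which contains $\one$, so it takes values in ${\cal S}$. When ${\bf y}={\bf e}_1-{\bf v}$ with ${\bf v}\in{\cal S}$, the reflection equals ${\bf v}$. Thus the path begins at the vector ${\bf v}_j(0)$ already defined and ends at ${\bf v}_1(0)$, which proves (c).

\section{Proof of Lemma \ref{local}}

Write ${\cal A}={\cal A}(\nu,\tau)$, and suppose that $\det L(i\nu_j)\ne0$ for some $j$. We will add states to ${\cal A}$ so as to produce a family with a CQLF, while changing the determinant of the pencil only by a nonzero factor. Soundness will then show that $L({\cal A})$ is nonsingular.

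\medskip\noindent{\it Choice of the new states.}
Let ${\cal F}$ be the real span of the following rational functions of a real variable $x$: the entries of $L(x)^{-1}$, and the real and imaginary parts of $(i\nu_l-x)^{-1}$ and $(i\nu_l-x)^{-2}$ for $l\ne j$. No member of ${\cal F}$ has a pole at $i\nu_j$. The real and imaginary parts of $(i\nu_j-x)^{-1}$ are
\[
\frac{-x}{x^2+\nu_j^2},\qquad\frac{-\nu_j}{x^2+\nu_j^2},
\]
and every nontrivial real combination of these has such a pole. So there is a linear functional that vanishes on ${\cal F}$ and takes any prescribed values on these two functions.

All the functions involved are defined on the negative axis. Evaluations at negative points span the dual of the finite-dimensional space that they generate, since only the zero function vanishes at all such points. The functional can therefore be written as $f\mapsto\sum_ab_af(s_a)$, with finitely many $s_a<0$ and real $b_a$. Put $\phi(s)=\sum_ab_a/(s-s_a)$ and $p_*=p_1+\dots+p_m$. With a suitable choice of the two prescribed values we obtain
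\begin{gather}
\sum_ab_aL(s_a)^{-1}=0,\label{blind}\\
\phi(i\nu_j)=p_*(i\nu_j),\qquad \phi(i\nu_l)=\phi'(i\nu_l)=0\quad(l\neq j).\label{interp}
\end{gather}
By (\ref{ident}) and stability, $|p_*(i\nu_j)|^2=(m-1)\sum_k|p_k(i\nu_j)|^2>0$.

Let $D={\rm diag}(s_a)$ and ${\bf b}=(b_a)$, and define
\[
\tilde A_k=\begin{pmatrix}A_k&-\eta\,{\bf g}{\bf b}^\T\\ \one{\bf e}_1^\T&D\end{pmatrix}.
\]
In this formula ${\bf e}_1\in\R^n$, and $\one$ has the same length as ${\bf b}$. For small $\eta>0$ these matrices are stable and form a rank one family $\tilde{\cal A}$. Adding a number to the bottom left entry of $sI-A_k$ adds that number to its determinant. A Schur complement therefore gives
\[
\det(sI-\tilde A_k)=\det(sI-D)\,\big(p_k(s)+\eta\phi(s)\big).
\]

\medskip\noindent{\it The new family has a CQLF.}
For finite $\omega$, the vector $\tilde{\bf z}(\omega)$ of the new family is a nonzero multiple of ${\bf p}+\eta\phi\one$, evaluated at $i\omega$. By (\ref{ident}) and $Q\one=\one/(m-1)$, on the imaginary axis we have
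\[
(m-1)\,({\bf p}+\eta\phi\one)^*Q\,({\bf p}+\eta\phi\one)=m\,q^2+2\eta\re(\bar\phi\,p_*)+m\eta^2|\phi|^2 .
\]
By (\ref{interp}), the middle term is positive on a neighborhood of $\nu_j$ that does not depend on $\eta$. On the rest of $[0,\infty)$ the ratio $|\phi\,p_*|/q^2$ is bounded, because $\phi$ vanishes to second order at the other points $i\nu_l$ and the ratio tends to zero at infinity. Also $\tilde{\bf z}(\infty)=\one$. So for small $\eta$, the function $\tilde{\bf z}^*Q\tilde{\bf z}$ is non-negative on $[0,\infty]$ and vanishes only at the $\nu_l$ with $l\ne j$.

Suppose $\tilde{\cal A}$ had no CQLF. By Theorem \ref{upper} and Lemma \ref{support}, equation (\ref{freq}) for $\tilde{\cal A}$ would have a solution using only those frequencies. There $\tilde{\bf z}={\bf z}$, so this would be a frequency solution for ${\cal A}$ that omits $\nu_j$, contrary to Lemma \ref{family}(b). Hence $\tilde{\cal A}$ has a CQLF.

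\medskip\noindent{\it The determinant.}
After the coordinates are reordered,
\[
L(\tilde{\cal A})=\begin{pmatrix}L({\cal A})&-\eta\,L_*\otimes{\bf g}{\bf b}^\T\\ L_*\otimes\one{\bf e}_1^\T&L_0\otimes I+L_*\otimes D\end{pmatrix}.
\]
The lower right block is the direct sum of the invertible matrices $L(s_a)$. By (\ref{blind}), its Schur complement is
\[
L({\cal A})+\eta\Big(L_*\sum_ab_aL(s_a)^{-1}L_*\Big)\otimes{\bf g}{\bf e}_1^\T=L({\cal A}).
\]
Thus $\det L(\tilde{\cal A})=\det L({\cal A})\prod_a\det L(s_a)$. The left side is nonzero because $L$ is sound. So $L({\cal A})$ is nonsingular, and the lemma is proved.

\end{document}
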